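# Resourceful Contextual Bandits with an Unknown Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badanidiyuru, Langford and Slivkins (2014) ask whether their regret bound for contextual bandits with resource constraints can be attained without knowing the time horizon. We show that it cannot, even on instances where one fixed plan is optimal for all horizons at once. If the horizon is either $T$ or $2T$, the achievable pairs of regrets on such instances are those with $R_1R_2\min(R_1,R_2)\gtrsim T^2K\log|\Pi|$, for $K$ actions and policy set $\Pi$. Thus square-root regret at either horizon forces linear regret at the other. If the horizon is arbitrary, the exponent $1/2$ in their bound must be replaced by exactly $1/\sqrt2$. For large policy sets, both results are tight up to constant factors.

## 1. Introduction

In *resourceful contextual bandits* (RCB), an algorithm repeatedly sees a context, takes an action, collects a reward and uses up some limited resources. The model was introduced by Badanidiyuru, Langford and Slivkins (2014), henceforth BLS, and it covers ad allocation with budgets and pricing with limited supply. Suppose there are $K$ actions, $N$ policies, $d$ resources with budget $B$ each, and $T$ rounds. The regret bound of BLS, as sharpened by Agrawal, Devanur and Li (2016), is
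$$O\big(1+\mathrm{OPT}_T/B\big)\sqrt{KT\log(dTN)},\tag{1}$$
where $\mathrm{OPT}_T$ is the expected reward of the benchmark.

Both algorithms take $T$ as an input. Yet an advertiser knows her budget far better than next week's traffic. The first question that BLS raise about their regret bound is whether it survives when $T$ is unknown.

One obstacle is well understood and has nothing to do with learning. A short horizon may call for spending quickly and a long one for spending slowly, and then no plan suits both. Without resource constraints this conflict never arises, and the doubling trick removes the need to know $T$. One might hope that the conflict is the only obstacle. We show that there is a second, purely statistical one, and we determine its size.

**Our model.** We study RCB with known budgets and an unknown horizon. Regret at horizon $T$ is $\mathrm{OPT}_T-\mathrm{REW}_T$, where $\mathrm{REW}_T$ is the algorithm's expected reward in the first $T$ rounds. A *schedule* is a fixed sequence of distributions over policies that respects the budgets in expectation. An instance is *neutral* if one schedule attains the optimum of the standard linear relaxation at every horizon. It is *$\alpha$-neutral* if one schedule attains an $\alpha$ fraction of that optimum at every horizon. Throughout, $M=3K\ln(dNB)$.

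**Discussion of the model.** Instances whose budgets never bind are neutral. So is non-contextual ad allocation with one budget per ad: show the ads in decreasing order of expected revenue.

On a neutral instance, an algorithm that knows the outcome distribution has no use for the horizon. It can follow the schedule, skipping each round with probability $\Theta(\sqrt{\ln(dB)/B})$, and by the Chernoff bound it meets (1) for all $T$ simultaneously. Any larger regret on neutral instances is therefore a cost of learning.

**Our contributions: two horizons.** Our main result says that a single bit of uncertainty about the horizon destroys (1).

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $B=T$, $K\ge7$, $N\ge T^5$ and $K\ln N\le cT$. Consider all neutral instances with four resources, $K$ actions and at most $N$ policies. Suppose that on each of them an algorithm has regret at most $R_1$ at horizon $T$ and at most $R_2$ at horizon $2T$, where $R_1,R_2\le cT$. Then*
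$$R_1R_2\min(R_1,R_2)\ \ge\ c\,T^2K\ln N.$$
*The same holds for instances with five actions and no contexts, with $1$ in place of $K\ln N$.*

In particular, an algorithm that meets (1) at one of the two horizons has regret $\Omega(T)$ at the other. The best symmetric guarantee has order $T^{2/3}(K\ln N)^{1/3}$. The whole trade-off is attainable, for any number of resources.

**Theorem 2.** *Let $B=\Theta(T)$, and let $R_1,R_2\in(0,T]$ satisfy $R_1R_2\min(R_1,R_2)\ge T^2M$. Some algorithm has regret $O(R_1)$ at horizon $T$ and $O(R_2)$ at horizon $2T$ on every neutral instance.*

**Our contributions: all horizons.** Next we ask which exponent can replace $1/2$ in (1). The answer depends on how far the horizon may exceed the budget. It rises from $2/3$ to $1/\sqrt2$ and then stays there.

**Theorem 3.** *Fix $h\in[1,\sqrt2]$, and let $\gamma=\frac{h+1}{h+2}$ and $H=2M(B/M)^h$.*

*(a) Some algorithm, which is not given $\alpha$, guarantees on every $\alpha$-neutral instance and for all $T\le H$ that*
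$$\mathrm{REW}_T\ \ge\ \alpha\,\mathrm{OPT}_T-O\big(1+\mathrm{OPT}_T/B\big)\,T^\gamma M^{1-\gamma}.$$
*If $h=\sqrt2$, so that $\gamma=1/\sqrt2$, the guarantee holds for all $T\ge1$.*

*(b) Let $d=4$, $K\ge7$, $N\ge B^5$ and $M\le cB$, for a small absolute constant $c$. Every algorithm has regret $\Omega(1+\mathrm{OPT}_T/B)\,T^\gamma M^{1-\gamma}$ on some neutral instance, at $T=B$ or at $T=\lfloor H\rfloor$.*

Every instance is $\alpha$-neutral for some $\alpha$. So part (a) applies to all instances, and it learns the best competitive ratio that a schedule can have on the instance at hand.

**Our contributions: dynamic pricing.** The statistical obstacle also appears in the most basic application. Here we hide the horizon from the benchmark as well, so no neutrality assumption is needed.

**Theorem 4.** *Consider non-contextual dynamic pricing with $B=T$ identical items and prices in $[0,1]$. A hidden fair coin sets the horizon to $T$ or $2T$. Measure regret against the best seller who knows the demand curve but not the coin. The minimax regret is $\Omega(T^{3/4})$, even for $4$-Lipschitz demands, and it is $O(T^{3/4}\sqrt{\log T})$.*

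With a known horizon, adaptive exploration achieves $\tilde O(T^{2/3})$ (Babaioff et al., 2012; Badanidiyuru et al., 2013). This improves on the $\tilde O(T^{3/4})$ obtained by exploring first (Besbes and Zeevi, 2009). One coin flip erases the improvement.

**Discussion: main challenges.** In the first $T$ rounds, the algorithm must decide which resources to leave for later. The right choice depends on actions that are not yet worth playing, and it can afford only about $R_1$ samples of them. Two things can then go wrong.

First, the rewards of these actions are known only to within $1/\sqrt{R_1}$. This gives $R_2\gtrsim T/\sqrt{R_1}$.

Second, these actions may use some resource with a small probability $q$. The required stock $qT$ is then known only up to a relative error $\epsilon\approx1/\sqrt{qR_1}$. The algorithm can hold back about $R_1$ spare units, which is not enough once $\epsilon qT\gtrsim R_1$. A shortfall by a factor $1-\epsilon$ ends the process $\epsilon T$ rounds early. The worst choice of $q$ gives $R_2\gtrsim T^2/R_1^2$. Here $R_1$ appears twice because it limits both the sample size and the safety stock. This effect is the source of the exponent $1/\sqrt2$.

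To obtain the factor $K\ln N$, we must make the *single bit* that the algorithm needs as hard to learn as the identity of the best policy.

**Organization of the paper.** Sections 2 and 3 cover related work and preliminaries. Section 4 proves Theorem 1. Section 5 sets up the algorithms, and Sections 6–8 prove Theorems 2–4. Open questions are in Section 9.

## 2. Related work

RCB extends bandits with knapsacks (Badanidiyuru et al., 2013) to arbitrary policy sets.

The closest work on unknown horizons is Balseiro, Kroer and Kumar (2023). They study online allocation in which each request is seen before acting and the horizon lies in a window $[\tau_1,\tau_2]$. They show that the best competitive ratio is roughly $1/\ln(\tau_2/\tau_1)$. Lyu and Cheung (2023) consider bandit feedback with an unknown total demand, and show that regret is linear unless predictions of the demand are available. Both impossibility results hold even when the outcome distribution is known. They capture the conflict between horizons, and do not apply to neutral instances.

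Bai et al. (2023) and Aouad and Ma (2023) treat random horizons in a fully known model. In bandits with anytime knapsacks (Elumar et al., 2025), the budget grows in proportion to time, whereas our budgets are fixed.

The inequality $R_1R_2^2\gtrsim T^2$ has the usual shape of a trade-off with costly information. Similar trade-offs occur in partial monitoring (Cesa-Bianchi et al., 2006) and between regret and estimation error (Simchi-Levi and Wang, 2023). We know of no earlier counterpart to the other inequality, $R_1^2R_2\gtrsim T^2$, or to Theorem 3.

We borrow several tools. Planting one good expert among random ones is used by Ito (2024) and Chase, Ito and Mehalel (2025). Their lower bounds need a restricted learner and an adaptive adversary, respectively. We therefore give a separate argument, by the truncated second moment method (see Ingster and Suslina, 2003). Our algorithms use confidence regions and balanced exploration, following BLS and Dudík et al. (2011), with a logarithmic potential in the spirit of Agarwal et al. (2014). The demand curves in Section 8 have small bumps, as in Kleinberg and Leighton (2003).

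## 3. Problem formulation and preliminaries

In each round, a context $x$ and an outcome $(r;c_1,\dots,c_d)\in[0,1]^{d+1}$ for every action are drawn from a fixed distribution, independently of the past. The algorithm sees $x$, picks an action, and sees the outcome of that action only.

Unlike BLS, we do not count time among the $d$ resources. Every budget equals an integer $B\ge2$. The process ends in the first round in which some total consumption exceeds $B$, and the reward of that round is lost. In particular, it cannot end during the first $B$ rounds.

The algorithm knows $B$, the context distribution, and a set $\Pi$ of at most $N$ policies, which map contexts to actions. There is a *null* action whose outcome is zero, and $\Pi$ contains the policy that always plays it. The benchmark knows the outcome distribution and $T$, and it picks a policy from $\Pi$ before each round. Its optimal expected reward is $\mathrm{OPT}_T$.

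**Notation.** A *tuple* $\nu$ assigns numbers $r(\pi,\nu),c_i(\pi,\nu)\in[0,1]$ to each policy $\pi$, with zeros for the null policy. These extend linearly to distributions $P$ over $\Pi$. The tuple of true expectations is $\mu$, and we usually omit it. The letter $z$ stands for any one of $r,c_1,\dots,c_d$. For $\sigma\in[0,1]$, the distribution $\sigma P$ follows $P$ with probability $\sigma$ and the null policy otherwise.

### 3.1. Linear approximation and schedules

Define
$$\mathrm{LP}_T(\nu)=\max\{T\,r(P,\nu):\ T\,c_i(P,\nu)\le B\text{ for all }i\}.$$
Let $n_\pi$ be the expected number of rounds in which the benchmark picks $\pi$. Then $\sum_\pi n_\pi\le T$ and $\sum_\pi n_\pi c_i(\pi)\le B+1$. Scaling by $B/(B+1)$ gives a feasible solution, so
$$\mathrm{OPT}_T\le(1+1/B)\,\mathrm{LP}_T.\tag{2}$$

A *schedule* for $\nu$ is a sequence $(P_1,P_2,\dots)$ with $\sum_tc_i(P_t,\nu)\le B$ for all $i$. We call $\nu$ *$\alpha$-neutral* if some schedule satisfies $\sum_{t\le T}r(P_t,\nu)\ge\alpha\,\mathrm{LP}_T(\nu)$ for all $T\ge1$. *Neutral* means $1$-neutral.

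For $T\le B$ the constraints are vacuous, so $\mathrm{LP}_T(\nu)=T\cdot\mathrm{LP}_1(\nu)$. Hence we can replace $P_1,\dots,P_B$ by their average, and assume that such a schedule is *flat*: $P_1=\dots=P_B$.

## 4. Lower bound: proof of Theorem 1

Throughout this section, $B$ exceeds a sufficiently large absolute constant.

### 4.1. Hiding a policy

The context $x$ is uniform on $[k]^n$. There are $k$ *probe* actions, and for $w\in[n]$ the policy $\pi_w$ plays probe $x_w$. We consider two cases:

- $k\ge2$ and $n\ge B^4$, in which case we set $D=k\ln n$;
- $k=n=1$, in which case there are no contexts and we set $D=1$.

Let $\phi$ be a distribution on a finite set of outcomes. Let $\psi$ be a function on this set with $|\psi|\le\frac12$ and $\mathbb E_\phi\psi=0$, and put $v=\mathbb E_\phi\psi^2$. In environment $0$, every probe has outcome distribution $\phi$. In environment $w\in[n]$, probe $a$ has outcome distribution $(1+g_w(x,a)\psi)\,\phi$, where
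$$g_w(x,a)=\begin{cases}1&\text{if }x_w=a,\\-1/(k-1)&\text{otherwise.}\end{cases}$$
All other actions behave identically in all environments. Let $\mathbb P_w$ be the law of the first $B$ rounds in environment $w$.

**Lemma 5.** *If an algorithm makes at most $m$ probes and $mv\le D/100$, then the total variation distance between $\mathbb P_0$ and $\frac1n\sum_{w\in[n]}\mathbb P_w$ is at most $0.1$.*

*Proof.* If $k=n=1$, the KL divergence is at most $mv$, and Pinsker's inequality suffices. So assume $k\ge2$.

If round $t$ is a probe, let $g_t^w=g_w(x_t,a_t)$, and let $\psi_t$ be the value of $\psi$ at the outcome. Otherwise set both to zero. The likelihood ratio of $\mathbb P_w$ to $\mathbb P_0$ after $t$ rounds is $Z_t^w=\prod_{s\le t}(1+g_s^w\psi_s)$. Let $\tau_w$ be the first $t$ with $Z^w_t\ge\sqrt n$, or $\infty$ if there is none. Put
$$u_t^w=Z_{t-1}^w\,\mathbf 1\{\tau_w\ge t\},\qquad G_t=\frac1n\sum_wu_t^wg_t^w,\qquad p=\frac1n\sum_w\mathbb P_w[\tau_w\le B].$$

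The weights $u_t^w$ are determined before $x_t$ is drawn, and they satisfy $u_t^w\le\sqrt n$ and $\mathbb E_0u_t^w\le1$. For a fixed $a$, the variables $g_w(x_t,a)$, $w\in[n]$, are independent, with mean $0$ and variance $1/(k-1)$. So however the algorithm reacts to $x_t$,
$$\mathbb E_0G_t^2\ \le\ \sum_{a\in[k]}\mathbb E_0\Big(\frac1n\sum_wu_t^w\,g_w(x_t,a)\Big)^2=\frac{k}{(k-1)n^2}\sum_w\mathbb E_0(u_t^w)^2\ \le\ \frac2{\sqrt n}.\tag{3}$$

We first bound $p$. Since $y\ln y\ge-1/e$,
$$\mathbb E_w\ln Z^w_{\tau_w\wedge B}=\mathbb E_0\big[Z^w_{\tau_w\wedge B}\ln Z^w_{\tau_w\wedge B}\big]\ \ge\ \tfrac12\ln n\cdot\mathbb P_w[\tau_w\le B]-1/e.$$
On the other hand, $\ln(1+y)\le y$ gives
$$\mathbb E_w\ln Z^w_{\tau_w\wedge B}\ \le\ \sum_{t\le B}\mathbb E_w\big[\mathbf 1\{\tau_w\ge t\}\,g_t^w\psi_t\big]=v\sum_{t\le B}\mathbb E_0\big[u_t^w(g_t^w)^2\big].$$
Now $(g_t^w)^2\le g_t^w+\frac4k\mathbf 1\{t\text{ is a probe}\}$. Also, $\sum_t\mathbb E_0[u_t^w\mathbf 1\{t\text{ is a probe}\}]$ is at most the expected number of probes under $\mathbb P_w$, hence at most $m$. Averaging over $w$ and using (3),
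$$\tfrac12\,p\ln n\ \le\ 1/e+\sqrt2\,vB\,n^{-1/4}+4vm/k\ \le\ 1+0.04\ln n.$$
Thus $p\le0.08+2/\ln n$.

Next let $\bar Z=\frac1n\sum_wZ^w_{\tau_w\wedge B}$. Then $\bar Z-1=\sum_{t\le B}G_t\psi_t$ is a sum of martingale differences under $\mathbb P_0$. By (3), $\mathbb E_0(\bar Z-1)^2\le2vB/\sqrt n\le1/B$. Moreover,
$$\frac1n\sum_wZ_B^w\ \ge\ \bar Z-\frac1n\sum_wZ^w_{\tau_w}\mathbf 1\{\tau_w\le B\},$$
and the subtracted term has $\mathbb P_0$-expectation $p$. The total variation distance is therefore
$$\mathbb E_0\Big(1-\frac1n\sum_wZ_B^w\Big)^+\le\ \mathbb E_0|1-\bar Z|+p\ \le\ B^{-1/2}+p\ \le\ 0.1.\qquad\blacksquare$$

### 4.2. A forced guess

Each of our two constructions consists of instances $\mathcal F_{i,w}$, for $i\in\{1,2\}$ and $w\in[n]$, with the following features.

- Two actions $A_1,A_2$ have reward $1$, and the two corresponding constant policies belong to $\Pi$. Every other action has expected reward at most $3/4$ in every context.
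- For each $i$, the instances $\mathcal F_{i,w}$ are the environments $w\in[n]$ of Section 4.1. Environment $0$ and the number $v$ do not depend on $i$.

In $\mathcal F_{i,w}$, the right action to start with will be $A_i$.

**Lemma 6.** *Let $0<R\le B/40$ and $20Rv\le D/100$. Suppose an algorithm has regret at most $R$ at horizon $B$ on every $\mathcal F_{i,w}$. Then on some $\mathcal F_{i,w}$ the following event has probability at least $0.3$: in the first $B$ rounds, actions other than $A_1,A_2$ are played at most $20R$ times, and $A_{3-i}$ is played at least $B/4$ times.*

*Proof.* Let $\mathbb Q_i$ be the law of the first $B$ rounds on $\mathcal F_{i,w}$ with $w$ uniform. Let $E$ be the event that other actions are played at most $20R$ times. Since $\mathrm{OPT}_B=B$ and each such play loses at least $1/4$ in expectation, Markov's inequality gives $\mathbb Q_1[E]\ge0.8$.

Split $E$ into $E_1$, where $A_1$ is played at least as often as $A_2$, and the remainder $E_2$. On $E_j$, action $A_j$ is played at least $B/4$ times.

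The probability of $E_1$ does not change if every probe after the first $\lfloor20R\rfloor$ is replaced by the null action. Applying Lemma 5 for both values of $i$ gives $|\mathbb Q_1[E_1]-\mathbb Q_2[E_1]|\le0.2$. Hence $\mathbb Q_1[E_2]+\mathbb Q_2[E_1]\ge0.6$, and the claim follows by averaging. $\blacksquare$

### 4.3. Unknown rewards

**Lemma 7.** *Let $D\le R\le B/40$. There is a family of neutral instances such that any algorithm with regret at most $R$ at horizon $B$ on all of them has regret at least $\frac{B}{1500}\sqrt{D/R}$ at horizon $2B$ on one of them.*

*Proof.* Let $\epsilon=\frac1{50}\sqrt{D/R}$. For $j\in\{1,2\}$, action $A_j$ uses one unit of resource $3$ and one unit of resource $3-j$. There are two groups of $k$ probes, each with its own $n$ policies. A probe of group $j$ uses one unit of resource $j$.

In environment $0$, the reward $\omega$ of any probe is uniform on $\{0,1\}$. In $\mathcal F_{i,w}$, only group $i$ is perturbed, with $\psi(\omega)=\epsilon(2\omega-1)$. So $v=\epsilon^2$, and Lemma 6 applies.

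The budgets allow at most $2B$ non-null plays, of which at most $B$ are $A_1$ or $A_2$. Every other play has mean reward at most $(1+\epsilon)/2$. So the following schedule is optimal at every horizon: play $A_i$ for $B$ rounds, then policy $\pi_w$ of group $i$ for $B$ rounds, then null. Thus $\mathcal F_{i,w}$ is neutral. Since consumption is deterministic, $\mathrm{OPT}_{2B}=\frac32B+\frac\epsilon2B$.

Let $X$ be the number of probes of group $i$ that the algorithm completes within the budgets. The same counting shows that $\mathrm{REW}_{2B}\le\frac32B+\frac\epsilon2\mathbb EX$. These probes share resource $i$ with $A_{3-i}$. So on the instance given by Lemma 6 we have $\mathbb EX\le B-0.3\cdot B/4$, and the regret is at least $\epsilon B/30$. $\blacksquare$

### 4.4. Rare consumption

**Lemma 8.** *Let $T'\ge B$ be an integer, and let $\sqrt{DT'}\le R\le10^{-3}(DT'B)^{1/3}$. There is a family of neutral instances such that any algorithm with regret at most $R$ at horizon $B$ on all of them has regret at least $10^{-8}D\,(T'/R)^2$ at horizon $B+T'$ on one of them.*

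*Proof.* Set
$$\epsilon=10^{-6}DT'/R^2,\qquad \ell=200R/\epsilon,\qquad q=\ell/T'.$$
The assumptions on $R$ give $\epsilon\le10^{-6}$, $\ell\le B/5$, $q\le1/5$ and $\epsilon^2\ell\ge B^{1/3}/5$.

*The instances.* Action $A_j$ uses one unit of resource $3$. It also uses $1-(1-\epsilon)\ell/B$ units of resource $j$, and $1-\ell/B$ units of resource $3-j$.

There is one group of $k$ probes. A probe has reward $1/2$ and uses $B/T'$ units of resource $4$. It also draws $\omega\in\{0,1,2\}$, and uses one unit of resource $\omega$ if $\omega\ne0$. In environment $0$, the law of $\omega$ is $\phi=(1-2q,\,q,\,q)$. In $\mathcal F_{i,w}$ we perturb it with
$$\psi(i)=-\epsilon,\qquad\psi(3-i)=0,\qquad\psi(0)=\epsilon q/(1-2q).$$
Then $v\le2q\epsilon^2$, so $20Rv\le0.008D$. Also $R=\epsilon\ell/200\le B/40$. So Lemma 6 applies.

*The benchmark.* In $\mathcal F_{i,w}$, policy $\pi_w$ uses resource $i$ at rate $(1-\epsilon)q$ and resource $3-i$ at rate $q$. Consider the schedule that plays $A_i$ for $B$ rounds, then $\pi_w$ for $T'$ rounds, then null. It uses exactly $B$ units of each resource in expectation. Resources $3$ and $4$ allow at most $B$ rewards of $1$ and at most $T'$ rewards of $1/2$. So this schedule is optimal at every horizon, and the instance is neutral. For the same reason, no algorithm ever earns more than $B+T'/2$.

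Suppose the schedule is executed, and resource $j\in\{1,2\}$ overflows at the $t$-th probe. Then the consumption of $j$ by the first $t$ probes exceeds its mean by at least $\frac q2(T'-t)$. By Doob's inequality, the largest such deviation has expectation at most $2\sqrt\ell$ for each $j$. So the expected number of lost probes is at most $1+8\sqrt\ell/q\le9T'/\sqrt\ell$. Since $\epsilon^2\ell\ge B^{1/3}/5$ and $B$ is large,
$$\mathrm{OPT}_{B+T'}\ge B+T'/2-0.004\,\epsilon T'.\tag{4}$$

*The algorithm.* Take the instance $\mathcal F_{i,w}$ and the event from Lemma 6, and let $j=3-i$. On this event, the first $B$ rounds use at least
$$(B-20R)(1-\ell/B)+\tfrac B4\cdot\epsilon\ell/B\ \ge\ B-20R-\ell+\epsilon\ell/4$$
units of resource $j$. Since $\epsilon\ell/8=25R\ge20R+1$, at most $(1-\epsilon/8)\ell-1$ units remain.

Every probe, in every context, uses a unit of resource $j$ with probability exactly $q$. By optional stopping, the conditional expected number of probes after round $B$ is at most $(1-\epsilon/8)T'$. There were at most $20R\le\epsilon T'/32$ earlier probes. So the conditional expected reward is at most $B+T'/2-\frac3{64}\epsilon T'$.

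The event has probability at least $0.3$, so $\mathrm{REW}_{B+T'}\le B+T'/2-0.014\,\epsilon T'$. By (4), the regret is at least $\epsilon T'/100$. $\blacksquare$

### 4.5. Putting the two bounds together

Take $k=\lfloor(K-3)/2\rfloor$ and $n=\lfloor(N-3)/2\rfloor$. Pad the instances with copies of the null action and with an unused resource as needed. Then $D=\Theta(K\ln N)$. For the non-contextual statement take $k=n=1$.

Let $T'=B=T$, and write $R_-=\sqrt{DT}$ and $R_+=10^{-3}(DT^2)^{1/3}$. If $c$ is small enough, then $B$ is large and $D\le R_-\le R_+$.

If $R_1\le R_-$, Lemma 8 with $R=R_-$ gives $R_2\ge10^{-8}T$, which contradicts $R_2\le cT$. So $R_1>R_-$, and Lemma 7 gives $R_1R_2^2=\Omega(DT^2)$.

It remains to show that $R_1^2R_2=\Omega(DT^2)$. If $R_1\le R_+$, this is Lemma 8. If $R_1>R_+$, it follows from $R_1^2R_2=R_1^{3/2}(R_1R_2^2)^{1/2}$. Since $R_1R_2\min(R_1,R_2)$ is the smaller of the two products, Theorem 1 follows. $\blacksquare$

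## 5. The algorithms: common ingredients

As in BLS, we specify the algorithms without regard to running time. We analyze them as if play continued past the budgets, and then check that the budgets hold.

Each algorithm begins with a *learning phase* of $O(B)$ rounds, governed by a *noise exponent* $\gamma\in[\frac12,\frac34]$. In round $t$ of this phase it picks a distribution $W_t$ over $\Pi$ and plays it *with noise*. That is, it draws its action from
$$p_t(a|x)=(1-q_t)\,W_t(a|x)+q_t/K,\qquad q_t=\tfrac12\min\{1,(M/t)^{1-\gamma}\}.$$
Here $W_t(a|x)$ is the total weight of the policies with $\pi(x)=a$. Noise changes each mean outcome by at most $q_t$. Let $V_t(\pi)=\mathbb E_x[1/p_t(\pi(x)|x)]$, and extend $V_t$ linearly to distributions over $\Pi$.

**Lemma 9.** *For any nonempty set $\mathcal Q$ of distributions over $\Pi$, some $W_t$ in its convex hull is* balanced *for $\mathcal Q$, meaning that $V_t(Q)\le3K$ for all $Q\in\mathcal Q$.*

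*Proof.* Let $W_t$ maximize $\mathbb E_x\sum_a\ln p_t(a|x)$ over the closed convex hull of $\mathcal Q$. The derivative in the direction of any $Q\in\mathcal Q$ is nonpositive, so
$$\mathbb E_x\sum_a\frac{(1-q_t)\,Q(a|x)+q_t/K}{p_t(a|x)}\le K.$$
Hence $V_t(Q)\le2K$. Each of the finitely many numbers $V_t(\pi)$ is continuous in $W_t$, so a nearby point of the convex hull is balanced. $\blacksquare$

**The confidence region.** Let $z_s$ be the value of coordinate $z$ observed in round $s$, and put
$$\hat z_t(\pi)=\frac1t\sum_{s\le t}\frac{z_s\,\mathbf 1\{a_s=\pi(x_s)\}}{p_s(a_s|x_s)}.$$
The region $\mathcal I_t$ consists of all tuples $\nu$ such that, for all $\pi$, all $z$ and all integers $s\in[M,t)$,
$$\Big|\sqrt{\hat z_s(\pi)}-\sqrt{z(\pi,\nu)}\Big|\le3(M/s)^{\gamma/2},\tag{5}$$
$$\big|\hat z_s(\pi)-z(\pi,\nu)\big|\le\sqrt{M/s}\,\Big(2+\frac1{2Ks}\sum_{j\le s}V_j(\pi)\Big).\tag{6}$$
The regions shrink over time. An execution is *clean* if $\mu\in\mathcal I_t$ throughout the learning phase.

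The *mean* reward and consumption of a round are their conditional expectations given the earlier rounds.

**Lemma 10.** *Fix $T\le t^*=O(B^2)$. Suppose that in every clean execution, the mean consumption of each resource over rounds $1,\dots,t^*$ totals at most $B-2\sqrt{BM}$, and the mean reward over rounds $1,\dots,T$ totals at least $y$. Then $\mathrm{REW}_T\ge y-O(1)$.*

*Proof.* Let $\Lambda=M/K$. We use the following form of Freedman's inequality (Beygelzimer et al., 2011). If $Y_1,\dots,Y_t\in[0,b]$ are adapted and $\lambda\in(0,1/b]$ is fixed, then with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_{s\le t}(Y_s-\mathbb E_{s-1}Y_s)\Big|\le\lambda\sum_{s\le t}\mathbb E_{s-1}Y_s^2+\Lambda/\lambda.$$

Fix $t\ge M$ in the learning phase, and apply the inequality to the summands of $\hat z_t(\pi)$. Abbreviate $\hat z=\hat z_t(\pi)$ and $z=z(\pi)$. The summands have conditional mean $z$ and are at most $b=K/q_t$. Their conditional second moments are at most $\min\{V_s(\pi),bz\}$.

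The choice $\lambda=\frac1{2K}\sqrt{M/t}\le1/b$ gives (6) for $\mu$. For (5), put $u=b\Lambda/t=2(M/t)^\gamma$. If $z\ge u$, the choice $\lambda=\sqrt{u/z}/b$ gives $|\hat z-z|\le2\sqrt{uz}$. If $z<u$, the choice $\lambda=1/b$ gives $\hat z\le3u$. In both cases $|\sqrt{\hat z}-\sqrt z|\le2\sqrt u$, which implies (5).

Next apply the inequality to the consumption of each resource through round $t^*$, with $\lambda=\sqrt{\Lambda/B}$. In a clean execution, the resulting bound on total consumption is at most $B$.

By a union bound, all these events hold with probability $1-O(B^{-2})$. Their failure changes the expected reward by $O(TB^{-2})=O(1)$. $\blacksquare$

Call a distribution $P$ *$(\epsilon,\eta)$-stable* in round $t$ if
$$(1-\epsilon)\,z(P,\nu)\le z(P,\nu')+\eta\qquad\text{for all }z\text{ and all }\nu,\nu'\in\mathcal I_t.$$
Put $\delta_t=72(M/t)^\gamma$ and $\eta_t=15\sqrt{M/t}$. We will use the sums
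$$\sum_{t\le L}q_t=O(L^\gamma M^{1-\gamma}),\qquad\sum_{t\le L}\delta_t=O(L^{1-\gamma}M^\gamma),\qquad\sum_{t\le L}\eta_t=O(\sqrt{LM}).\tag{7}$$

**Lemma 11.** *In round $t$ of the learning phase:*

*(a) every $P$ is $(\epsilon,\delta_t/\epsilon)$-stable, for every $\epsilon\in(0,1]$;*

*(b) if $V_s(P)\le6K$ for all $s<t$, then $P$ is $(0,\eta_t)$-stable.*

*Proof.* If $t<2M$, then $\delta_t,\eta_t\ge1$ and there is nothing to prove. Otherwise use (5) and (6) with $s=t-1\ge t/2$.

By (5), $\sqrt{z(\pi,\nu)}\le\sqrt{z(\pi,\nu')}+\sqrt{\delta_t}$. By Cauchy–Schwarz this implies $(1-\epsilon)z(\pi,\nu)\le z(\pi,\nu')+\delta_t/\epsilon$. Averaging over $\pi\sim P$ gives (a). Averaging (6) gives $|z(P,\nu)-z(P,\nu')|\le10\sqrt{M/s}\le\eta_t$, which is (b). $\blacksquare$

**Lemma 12.** *Let $\mu,\nu\in\mathcal I_t$ and $a,\epsilon\in[0,1]$, and suppose $T\,r(P,\nu)\ge a\,\mathrm{LP}_T(\nu)$. If $P$ and some optimal solution $P^*$ of $\mathrm{LP}_T(\mu)$ are both $(\epsilon,\eta)$-stable, then*
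$$T\,r(P)\ \ge\ (a-3\epsilon)\,\mathrm{LP}_T-(2+\mathrm{LP}_T/B)\,T\eta.$$

*Proof.* Let $\sigma=(1-\epsilon)/(1+T\eta/B)$. By stability, $\sigma P^*$ is feasible for $\mathrm{LP}_T(\nu)$. Hence
$$\mathrm{LP}_T(\nu)\ge\sigma\big((1-\epsilon)\mathrm{LP}_T-T\eta\big)\ge(1-2\epsilon-T\eta/B)\,\mathrm{LP}_T-T\eta.$$
Combine this with $T\,r(P)\ge(1-\epsilon)\,a\,\mathrm{LP}_T(\nu)-T\eta$. $\blacksquare$

## 6. Two horizons: proof of Theorem 2

The assumptions imply that $M\le T$ and that $R=\min\{R_1,R_2,(MT^2)^{1/3}\}$ is at least $\sqrt{MT}$. So for some $\beta\in[\frac12,\frac23]$ we can write
$$\theta:=R/T=(M/T)^{1-\beta},\qquad\epsilon:=(M/T)^{2\beta-1}.$$
Then $\sqrt{M/T}\le\theta\le\epsilon\le1$ and $\theta^2\epsilon=M/T$. Moreover, $\theta T\le\min(R_1,R_2)$ and $\epsilon T=MT^2/R^2\le\max(R_1,R_2)$. It therefore suffices to achieve regret $O(\theta T)$ at a prescribed one of the two horizons, and $O(\epsilon T)$ at the other. By (2), we may compare against $\mathrm{LP}_T$ and $\mathrm{LP}_{2T}$.

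Let $C$ be a large constant and $T_0=\lfloor(1-C\theta)T\rfloor$. We assume $C\theta\le1/4$, since otherwise the claim is trivial.

A pair $(Q,Q')$ is *perfect* for $\nu$ if $Q$ is optimal for $\mathrm{LP}_T(\nu)$ and the midpoint $(Q+Q')/2$ is optimal for $\mathrm{LP}_{2T}(\nu)$. A neutral instance has a perfect pair: average its schedule over the first $T$ rounds, and over the next $T$.

A pair *survives* in round $t$ if it is perfect for some $\nu\in\mathcal I_t$. Such a pair also survives in all earlier rounds. In a clean execution, which we now assume, the perfect pair for $\mu$ always survives. (If no pair survives, the algorithm uses null policies.)

**Favoring horizon $T$.** The learning phase has $T_0$ rounds and noise exponent $\beta$. In round $t$, choose a convex combination $(W_t,W_t')$ of surviving pairs such that $W_t$ is balanced for the set of their first components. Play $W_t$ with noise. After the learning phase, play $W'=\frac1{T_0}\sum_tW_t'$ forever.

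By Lemma 11(b), the first component of every surviving pair is $(0,\eta_t)$-stable. By Lemma 11(a), all distributions are $(\epsilon,\delta_t/\epsilon)$-stable. Using Lemma 12 for the rewards, every pair surviving in round $t$ satisfies
$$\begin{aligned}
r(Q)&\ge\mathrm{LP}_T/T-O(\eta_t),\\
r(Q)+r(Q')&\ge\mathrm{LP}_{2T}/T-O(\epsilon+\delta_t/\epsilon),\\
c_i(Q)+(1-\epsilon)\,c_i(Q')&\le B/T+\eta_t+\delta_t/\epsilon.
\end{aligned}$$
These inequalities are linear, so they also hold for $(W_t,W_t')$. By (7), $\sum_{t\le T_0}(q_t+\eta_t+\delta_t/\epsilon)=O(\theta T)$.

Let $t^*=T_0+\lfloor(1-\epsilon)T_0\rfloor$. Summing the third inequality, the mean consumption through round $t^*$ is at most $(1-C\theta)B+O(\theta T)$, where the implied constant does not depend on $C$. For large $C$ this is at most $B-2\sqrt{BM}$.

Summing the first two inequalities, the mean reward is at least $\mathrm{LP}_T-O(\theta T)$ through round $T_0\le T$. It is at least $\mathrm{LP}_{2T}-O(\epsilon T)$ through round $t^*\le2T$. Lemma 10 completes this case.

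**Favoring horizon $2T$.** Let $J=\lceil\epsilon T/4\rceil$. The learning phase has $2J$ rounds and noise exponent $1/2$. In round $t$, play with noise a convex combination of the midpoints of surviving pairs that is balanced for these midpoints. Then take any pair $(Q,Q')$ that survives in round $2J$. Play $Q$ for $T_0-J$ rounds, and $Q'$ thereafter.

By Lemmas 11(b) and 12, the midpoint $W$ of a pair surviving in round $t$ satisfies
$$c_i(W)\le\frac B{2T}+\eta_t,\qquad r(W)\ge\frac{\mathrm{LP}_{2T}}{2T}-O(\eta_t).$$
We have $\sum_{t\le2J}(q_t+\eta_t)=O(\theta T)$ and $\eta_{2J}=O(\sqrt{M/(\epsilon T)})=O(\theta)$. Between the learning phase and round $t^*=2T_0$, the distributions $Q$ and $Q'$ are played equally often. So through round $t^*$, the mean consumption is at most $(1-C\theta)B+O(\theta T)\le B-2\sqrt{BM}$, and the mean reward is at least $\mathrm{LP}_{2T}-O(\theta T)$.

The first component of a pair is pointwise at most twice its midpoint, so Lemma 11(b) applies to first components too. By Lemma 12, $r(Q)\ge\mathrm{LP}_T/T-O(\theta)$. Also, $Q$ is played in all but $O(\epsilon T)$ of the first $T$ rounds. So the mean reward through round $T$ is at least $\mathrm{LP}_T-O(\epsilon T)$. Lemma 10 completes the proof. $\blacksquare$

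## 7. All horizons: proof of Theorem 3

Write $\Delta(t)=t^\gamma M^{1-\gamma}$. We use the definition of $\gamma$ in two equivalent forms:
$$h(1-\gamma)=2\gamma-1,\qquad h-2\gamma=h\gamma-1.\tag{8}$$

### 7.1. The upper bound

Let $C$ be a large constant, and put
$$\epsilon_t=\Delta(\max\{t,B\})/B,\qquad\sigma_t=(1-C\epsilon_t)^+.$$
The guarantee at horizon $T$ is trivial if $C\epsilon_T>1$. Indeed, then $\Delta(T)\ge T/C$ if $T\le B$, and $\Delta(T)\ge B/C$ if $T\ge B$. In particular, we may assume $C\epsilon_B\le1$, so that $M\le B\le H\le2B^2$. If $h=\sqrt2$ then $\Delta(H)\ge B$, so the guarantee is trivial for all $T>H$.

**The algorithm.** The learning phase has $B$ rounds and noise exponent $\gamma$. Each of its rounds commits a $1/B$ share of the future to the best schedule known at that time.

1. In round $s\le B$, let $\alpha_s$ be the largest multiple of $1/B$ in $[0,1]$ such that some $\nu_s\in\mathcal I_s$ is $\alpha_s$-neutral. Take a flat schedule $(P^s_1,P^s_2,\dots)$ that witnesses this. (Use the null schedule if $\mathcal I_s$ is empty.) Play $\sigma_sP^s_1$ with noise.
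2. In round $t>B$, play $\sigma_t\cdot\frac1B\sum_{s\le B}P^s_t$.

Assume a clean execution. Then $\alpha_s\ge\alpha-1/B$ for all $s$. Let $\bar\delta=\frac1B\sum_{s\le B}\delta_s$. By (7) and (8),
$$\bar\delta\sum_{t\le H}\frac1{\epsilon_t}=O\Big((M/B)^\gamma\cdot B\,(H/M)^{1-\gamma}\Big)=O(\Delta(B)).\tag{9}$$

**Consumption.** The schedules are flat and $\sigma_1=\dots=\sigma_B$. So the mean consumption of resource $i$ through round $\lfloor H\rfloor$ is at most
$$\sum_{s\le B}q_s+\frac1B\sum_{s\le B}\sum_{t\le H}\sigma_t\,c_i(P^s_t).$$
Whenever $\sigma_t>0$, we have $\sigma_t\le(1-(C-1)\epsilon_B)(1-\epsilon_t)$. So by Lemma 11(a),
$$\sigma_t\,c_i(P^s_t)\le(1-(C-1)\epsilon_B)\,c_i(P_t^s,\nu_s)+\delta_s/\epsilon_t.$$
Recall that $\sum_tc_i(P^s_t,\nu_s)\le B$. By (7) and (9), the mean consumption is at most $B-(C-1)\Delta(B)+O(\Delta(B))$, where the implied constant does not depend on $C$. For large $C$ this is at most $B-2\sqrt{BM}$.

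**Reward.** Apply Lemmas 11(a) and 12 to the average of $P_1^s,\dots,P_T^s$. For every $\epsilon\in(0,1]$ we get
$$\sum_{t\le T}r(P^s_t)\ \ge\ \Big(\alpha-\frac1B-3\epsilon\Big)\mathrm{LP}_T-\Big(2+\frac{\mathrm{LP}_T}B\Big)\frac{T\delta_s}\epsilon.\tag{10}$$

Suppose $B\le T\le H$. The mean reward through round $T$ is at least
$$\frac{\sigma_T}B\sum_{s\le B}\sum_{t\le T}r(P_t^s)-\sum_{s\le B}q_s.$$
Use (10) with $\epsilon=\epsilon_T=\Delta(T)/B$. Since $\epsilon_t$ is nondecreasing, (9) gives $T\bar\delta/\epsilon_T=O(\Delta(B))$. So the mean reward is at least
$$\alpha\,\mathrm{LP}_T-O(1+\mathrm{LP}_T/B)\,\Delta(T).\tag{11}$$

Suppose $T<B$. If $\delta_s\le1$, then (10) at horizon $1$ with $\epsilon=\sqrt{\delta_s}$ gives $r(P^s_1)\ge\alpha\,\mathrm{LP}_1-O(1/B+\sqrt{\delta_s})$. Since $\gamma\ge2/3$, we have $\min\{1,\sqrt{\delta_s}\}=O(q_s)$. So every round $s\le T$ has mean reward at least $\alpha\,\mathrm{LP}_1-O(q_s+\epsilon_B)$. Summing over $s$ and using $T\epsilon_B\le\Delta(T)$, we again obtain (11).

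By Lemma 10, $\mathrm{REW}_T\ge(\alpha-C'\Delta(T)/B)\,\mathrm{LP}_T-C'\Delta(T)$ for a constant $C'$. If the coefficient of $\mathrm{LP}_T$ is negative, part (a) is trivial. Otherwise it follows from (2). $\blacksquare$

### 7.2. The lower bound

Choose $k$ and $n$ as in Section 4.5, so that $D\le M=O(D)$. Let $b=B/M\ge1/c$, $T=\lfloor H\rfloor$ and $T'=T-B$. Then $T'\ge B$, and $T'=\Theta(T)=\Theta(Mb^h)$.

Let $c_0$ be a small constant. If the regret at horizon $B$ exceeds $c_0\Delta(B)$ on some neutral instance, we are done. Otherwise put $R=\max\{\sqrt{DT'},\,c_0\Delta(B)\}$. We have
$$\sqrt{DT'}=\Theta(Mb^{h/2}),\qquad\Delta(B)=Mb^\gamma,\qquad(DT'B)^{1/3}=\Theta(Mb^{(h+1)/3}).$$
For $h\in[1,\sqrt2]$, the exponents satisfy $\frac h2\le\gamma\le\frac{h+1}3$ and $\frac{h+1}3-\frac h2\ge0.09$. So $R=O(Mb^\gamma)$, and $R$ lies in the range required by Lemma 8 when $c_0$ and $c$ are small.

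By that lemma, the regret at horizon $T$ is $\Omega(Tb^{h-2\gamma})$ on some neutral instance. On the other hand,
$$(1+\mathrm{OPT}_T/B)\,\Delta(T)\le2T\Delta(T)/B=O(Tb^{h\gamma-1}).$$
The two exponents agree by (8). $\blacksquare$

## 8. Dynamic pricing: proof of Theorem 4

Let $S(p)$ be the probability of a sale at price $p$. The seller may skip a round, and must do so once sold out. Run the seller for $2T$ rounds. Its objective is the expected revenue of the first $T$ rounds plus half that of the last $T$. Let $\epsilon=T^{-1/4}$, and assume $T$ is large.

**Lower bound.** Define
$$S_0(p)=\begin{cases}1&\text{if }p\le1/2,\\1/(4p-1)&\text{if }1/2\le p\le3/4,\\1/(8p-4)&\text{if }3/4\le p\le1,\end{cases}\qquad S_y(p)=S_0(p)+\tfrac12(\epsilon-|p-y|)^+.$$
Family 1 uses $\Theta(1/\epsilon)$ centers $y$ whose *bumps* $[y-\epsilon,y+\epsilon]$ are disjoint and lie in $[\frac56,\frac78]$. Family 2 is defined in the same way inside $[\frac{15}{16},1]$.

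Since $-2\le S_0'\le-\frac12$ on $(\frac34,1)$, each $S_y$ is nonincreasing and $4$-Lipschitz. By monotonicity, $s_y=S_y(y)$ lies in $[\frac13,\frac38]$ for family 1 and in $[\frac14,\frac27]$ for family 2.

Fix $y$. Let $f_1(p)=(p-\frac14)S_y(p)$ and $f_2(p)=(\frac p2-\frac14)S_y(p)$, with both equal to zero for a skipped round. Direct computation shows the following.

- We have $f_1\le\frac14$, with equality on $[\frac12,\frac34]$. On $[\frac56,1]$ we have $f_1\le\frac14-\frac1{64}$.
- The function $f_2$ is maximized at $y$, and $f_2(y)\ge\frac1{16}+\frac\epsilon{12}$. Outside the bump, $f_2\le\frac1{16}$.

Put $U=T/2+Tf_2(y)$. For any seller, $U$ minus the objective equals
$$\tfrac14\,\mathbb E[\text{unsold items}]+\sum_{t\le T}\mathbb E\big[\tfrac14-f_1(p_t)\big]+\sum_{T<t\le2T}\mathbb E\big[f_2(y)-f_2(p_t)\big],\tag{12}$$
and all terms are nonnegative.

A seller who knows $y$ can post the price with sales rate $1-s_y$ for $T$ rounds, and then post $y$. The first price lies in $[\frac12,\frac34]$, and the expected total demand is exactly $T$. So this seller obtains $U-O(\sqrt T)$.

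Suppose some seller keeps (12) below $R=c\,\epsilon T$ for all $y$ in both families, where $c$ is a small constant. Then, in expectation:

- at most $4R$ items are unsold;
- at most $64R$ of the first $T$ prices lie in $[\frac56,1]$;
- at most $12R/\epsilon$ of the last $T$ rounds are spent outside the bump.

Let $Y\in[0,T]$ be the stock after round $T$. It equals the later sales plus the unsold items. Therefore
$$|\mathbb EY-s_yT|\le4R+4\epsilon T+12R/\epsilon\le T/100.$$
Let $\mathbb Q_i$ be the law of the first $T$ rounds when $y$ is uniform in family $i$. The total variation distance between $\mathbb Q_1$ and $\mathbb Q_2$ is then at least $\frac13-\frac27-\frac1{50}>\frac1{40}$.

Now modify the seller to skip all offers in $[\frac56,1]$ after the first $m=\lceil12800R\rceil$. By Markov's inequality, this moves each $\mathbb Q_i$ by at most $\frac1{200}$. For the modified seller, the KL divergence from the law under $S_0$ to the law under $S_y$ is $O(\epsilon^2)$ times the expected number of offers in the bump of $y$ under $S_0$. The bumps are disjoint, so the average divergence over a family is $O(\epsilon^3m)=O(c)$.

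By Pinsker's inequality and convexity, $\mathbb Q_1$ and $\mathbb Q_2$ are within distance $\frac1{100}+O(\sqrt c)$. This is a contradiction for small $c$. So every seller has regret at least $cT^{3/4}-O(\sqrt T)$ for some $y$.

**Upper bound.** Consider the linear program that chooses a distribution over prices and skipping for each half, and maximizes the objective subject to expected sales at most $B$. Its value bounds the benchmark from above.

Restricting prices to multiples of $\epsilon$ loses at most $\epsilon B$. To see this, replace each price $p$ by its rounded-down value $p'$, offered with probability $S(p)/S(p')$. This preserves expected sales and loses at most $\epsilon$ per sale.

Try each grid price $\lceil\sqrt T\rceil$ times. With probability $1-O(1/T)$, this estimates all their sales rates to within $\eta=O(T^{-1/4}\sqrt{\log T})$. Solve the estimated program with supply $B+2\eta T$, and follow its solution in the remaining rounds.

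The true optimum on the grid is feasible for the estimated program. So the solution found has true value within $O(\eta T)$ of that optimum, and true expected demand at most $B+4\eta T$. Exploration takes $O(T^{3/4})$ rounds. The expected demand in excess of the supply is thus $O(\eta T)$, and each excess unit loses at most $1$. The total regret is $O(\eta T)$. $\blacksquare$

## 9. Conclusions and open questions

Knowing the horizon helps an RCB algorithm in two ways. It tells the algorithm how fast to spend, and it tells the algorithm which policies are worth learning about. We have shown that the second benefit alone makes the difference between square-root and linear regret, and we have determined how much of the guarantee (1) can be kept without it.

Several questions remain. First, our two constructions use three and four resources. We do not know the trade-off for neutral instances with one or two. Second, our bounds match up to constants only when $N\ge B^5$, and the exact dependence on $K$ and $N$ for small policy sets is open. Third, our algorithms are not computationally efficient, and it would be useful to obtain the same rates from an optimization oracle. Finally, Theorem 4 treats a horizon with two possible values. One would like to know the minimax regret for each horizon distribution, such as the geometric one.

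## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- S. Agrawal, N. Devanur, L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. COLT, 2016. arXiv:1506.03374.
- A. Aouad, W. Ma. A nonparametric framework for online stochastic matching with correlated arrivals. EC, 2023.
- M. Babaioff, S. Dughmi, R. Kleinberg, A. Slivkins. Dynamic pricing with limited supply. EC, 2012.
- A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. FOCS, 2013.
- A. Badanidiyuru, J. Langford, A. Slivkins. Resourceful contextual bandits. COLT, 2014. arXiv:1402.6779.
- Y. Bai, O. El Housni, B. Jin, P. Rusmevichientong, H. Topaloglu, D. Williamson. Fluid approximations for revenue management under high-variance demand. Management Science, 2023.
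- S. Balseiro, C. Kroer, R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, version of 2023.
- O. Besbes, A. Zeevi. Dynamic pricing without knowing the demand function. Operations Research, 2009.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. Mathematics of Operations Research, 2006.
- Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
- E. C. Elumar, C. Tekin, O. Yağan. Bandits with anytime knapsacks. arXiv:2501.18560, 2025.
- Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
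- S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS, 2024.
- R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS, 2003.
- L. Lyu, W. C. Cheung. Online resource allocation: bandits feedback and advice on time-varying demands. arXiv:2302.04182, 2023.
- D. Simchi-Levi, C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. AISTATS, 2023.
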